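# Efficient Estimation for the Functional Accelerated Failure Time Model without Smoothness of the Slope

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the right-censored accelerated failure time model with scalar and functional covariates. Liu, Su, Liu, Yin and Zhao attained the information bound for the scalar coefficients using a smooth slope, a smooth least favourable direction and three derivatives of the log-hazard. We attain it for every square-integrable slope, with no condition on that direction or on the decay of the covariance eigenvalues. The error density needs only finite Fisher information if the censoring time has a bounded conditional density. If the error density is also Lipschitz, the censoring law needs no smoothness. The result extends to every linear functional of the coefficients with a finite bound. The main tool is a sequential feedback rule that removes the bias of a rank estimator without estimating the censoring distribution. We also determine the attainable rate for the remaining linear functionals, and show that a rough slope does not slow down estimation of the hazard.

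## 1 Introduction

Survival studies often record a curve for each subject along with a few scalar variables. For an uncensored response, Cai and Yuan (2012) found the minimax prediction rate of the functional linear model. Qu, Wang and Wang (2016) developed rate and efficiency theory for the functional Cox model. For the accelerated failure time model with scalar covariates, efficient procedures include those of Zeng and Lin (2007) and Ding and Nan (2011).

Liu et al. (2024) studied the functional accelerated failure time (FAFT) model
$$T=\alpha_0^\top X+\int_0^1\beta_0(s)Z(s)\,ds+\varepsilon,\tag{1}$$
where $T$ is a transformed failure time and the law of $\varepsilon$ is unknown. They assume Hölder smoothness $\omega\ge1$ for $\beta_0$ and $\kappa\ge3$ for the log-hazard. Their Theorem 2 gives both functions the slower of the rates $n^{-\omega/(2\omega+1)}$ and $n^{-\kappa/(2\kappa+1)}$. Their Theorem 3 shows that a sieve maximum likelihood estimator of $\alpha_0$ is efficient, and its proof needs the least favourable slope direction to be smooth too. Our comparisons refer to the arXiv version of that paper. Zhou et al. (2024) developed related sieve likelihood theory for a wider class of functional survival models. For partially linear models, Okuno et al. (2026) obtained root-$n$ rank estimators under product-rate conditions on the nuisance estimators.

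Smoothness of the least favourable direction is a real restriction. If $X$ equals $Z(1/2)$ plus noise, that direction is typically a point mass. For linear functionals of a regression function, Hirshberg and Wager (2021) removed such conditions by balancing the covariates within the sample, and Pham et al. (2023) applied this idea to causal survival effects. Two obstacles arise in model (1). First, the quantities to be balanced contain the censoring law given the curve, which is unknown and need not be estimable at any rate. Second, the model is nonlinear, and its quadratic remainder is multiplied by balancing weights that need not be bounded.

We choose the weights one at a time. Each outcome reveals how much imbalance was actually removed, and the next weight responds to what is left. A gradient recursion driven by the same weights controls the remainder. Our contributions are as follows.

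1. We attain the information bound for $\alpha_0$ for every $\beta_0\in L_2[0,1]$. The least favourable direction need not exist as a function, and the estimator uses no smoothness index (Theorem 3).
2. The same theorem gives an efficient estimator of every continuous linear functional of $(\alpha_0,\beta_0)$ for which a regular estimator can exist.
3. For every identified continuous linear functional, regular or not, we find the threshold of attainable accuracy (Theorem 4).
4. We separate the two nonparametric rates. The slope has rate at least $n^{-(2\omega+1)/(4\omega+4)}$, and the log-hazard has rate $n^{-\kappa/(2\kappa+1)}$ however rough the slope is (Theorems 1 and 2).

Several ingredients are borrowed. The convex Gehan loss is that of Fygenson and Ritov (1994) and Jin et al. (2003). Score estimation and sample splitting follow Bickel (1982) and Schick (1986). Deshpande et al. (2018) built debiasing weights recursively for adaptively collected linear data. Our recursion is analysed by a cost-to-go argument from control with multiplicative noise (Wonham, 1967), together with the regret argument of Zinkevich (2003).

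Section 2 constructs the estimators, Section 3 states the results, and Section 4 concludes. Proofs are in the appendices.

## 2 Estimation Method

Let $\mathbb H=\mathbb R^p\times L_2[0,1]$, $U=(X,Z)$ and $\theta=(\alpha,\beta)$, so that $T=\langle\theta_0,U\rangle+\varepsilon$. We observe $n$ independent copies of $W=(Y,\Delta,U)$, where $Y=T\wedge C$ and $\Delta=1\{T\le C\}$. The error is independent of $(U,C)$, and $C=\infty$ is allowed. Put $r_\theta=Y-\langle\theta,U\rangle$. A scalar added to an operator denotes that multiple of the identity.

The main target is $\langle e,\theta_0\rangle$ for a given $e\in\mathbb H$. Split one half of the sample into five nearly equal parts $\mathcal D_1,\dots,\mathcal D_5$, and call the other half $\mathcal D_6$. For a pair $(W_1,W_2)$, write $D=U_1-U_2$ and let $r_{\theta1},r_{\theta2}$ be the residuals.

**Pilot estimator.** Let $\Pi$ project onto the first $\lfloor n^{1/4}\rfloor$ elements of a fixed orthonormal basis of $\mathbb H$. Let $\hat t$ be the mean of $\|U-\Pi U\|^2$ over $\mathcal D_1$, and set
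$$q_n=(\hat t+n^{-1/2})^{1/4},\qquad L=2+|\log q_n|,\qquad \mu=q_nn^{-1/2}.$$
Group $\mathcal D_2$ into disjoint pairs. The pilot $\tilde\theta$ minimizes
$$\operatorname{mean}\{\Delta_2(r_{\theta1}-r_{\theta2})_++\Delta_1(r_{\theta2}-r_{\theta1})_+\}+\mu\|\theta\|^2.\tag{2}$$

**Rank weights.** From the residuals $r_{\tilde\theta}$ in $\mathcal D_3$, compute the fraction at risk $\hat y(t)$, the Nelson–Aalen estimator $\hat\Lambda$, and
$$\hat\lambda(t)=n^{1/4}\{\hat\Lambda(t)-\hat\Lambda(t-n^{-1/4})\}.$$
Write $\phi^L(t)=L\int_{t-1/L}^t\phi$ and $\chi(x)=\min(x_+,1)$. Define
$$\hat w(t)=\frac{2L\{\hat\lambda^L(t)-\hat\lambda^L(t-1/L)\}}{\hat\lambda^L(t)+\hat\lambda^L(t-1/L)+1/L}\cdot\frac{\chi\{L\hat y^L(t+1/L)-1\}\,\chi(L-|t|)}{\hat y^L(t)},\tag{3}$$
with value zero where a cutoff $\chi$ vanishes. Let $\hat t_1,\hat t_2$ be the terciles of the uncensored residuals in $\mathcal D_3$. Let $w_0$ equal one up to $\hat t_1$, equal zero from $\hat t_2$ on, and be linear in between.

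For a weight $w$ and a pair, define
$$\xi_w(\theta)=\Delta_2w(r_{\theta2})1\{r_{\theta2}<r_{\theta1}\}-\Delta_1w(r_{\theta1})1\{r_{\theta1}<r_{\theta2}\},$$
$$\eta_w(\theta)=-\int\dot w(s)\,\hat\lambda(r_{\theta1}\wedge r_{\theta2}\wedge s)\,ds.$$
We write $\xi$ for $\xi_w$ with $w\equiv1$. For $w=\hat w$ or $w_0$, the statistic $\xi_w(\theta)$ has approximately the same conditional mean as $\eta_w(\theta)\langle\theta_0-\theta,D\rangle$.

**One-step term.** Let $\hat A$ be the mean of $\frac12\eta_{\hat w}(\tilde\theta)D\otimes D$ over disjoint pairs of $\mathcal D_4$, and put $\hat b=(\hat A+1/L)^{-1}e$. Let $\mathcal U$ be the mean of $\frac12\langle\hat b,D\rangle\xi_{\hat w}(\tilde\theta)$ over all pairs of $\mathcal D_6$.

The estimator $\langle e,\tilde\theta\rangle+\mathcal U$ still carries the error $\langle e-\hat A\hat b,\tilde\theta-\theta_0\rangle$, which need not be $O_p(n^{-1/2})$. Algorithm 1 estimates $\langle m,\theta_0-\tilde\theta\rangle$ for a given $m$.

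> **Algorithm 1: feedback correction.** The inputs are $m\in\mathbb H$ and an accuracy $s_n>0$. If $m=0$, return zero. Otherwise group $\mathcal D_5$ into triples $(W_{i1},W_{i2},W_{i3})$, $i=1,\dots,N$, and put $D_i=U_{i1}-U_{i2}$.
>
> **Step 1.** Set $m_1=m$, $\theta_1=\tilde\theta$, and
> $$\hat\sigma^2=\Big\langle m,\Big(1+\sum_jD_j\otimes D_j\Big)^{-1}m\Big\rangle,\qquad a=s_n/\hat\sigma,\qquad\Sigma_i=a^2+\sum_{j\ge i}D_j\otimes D_j.$$
>
> **Step 2.** For $i=1,\dots,N$, evaluate $\xi_i=\xi_{w_0}(\theta_i)$ and $\eta_i=\eta_{w_0}(\theta_i)$ on $(W_{i1},W_{i2})$. For $j=1,2$, evaluate $\xi_{ij}=\xi(\theta_i)$ on $(W_{ij},W_{i3})$. Set
> $$\zeta_i=a\langle D_i,\Sigma_{i+1}^{-1}m_i\rangle,\qquad m_{i+1}=m_i-\zeta_i\eta_iD_i,$$
> $$\theta_{i+1}=\theta_i+\frac{|\zeta_i|}{s_n}\sum_{j=1}^2\xi_{ij}(U_{ij}-U_{i3}).$$
>
> **Step 3.** Return $\hat\Psi(m,s_n)=\sum_i\zeta_i\{\xi_i+\eta_i\langle\theta_i-\tilde\theta,D_i\rangle\}$.

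Now form
$$\langle e,\tilde\theta\rangle+\mathcal U+\hat\Psi(e-\hat A\hat b,n^{-1/2}).\tag{4}$$
Exchange the two halves of the sample, recompute (4), and let $\hat\varphi_e$ be the average of the two values. Taking for $e$ the coordinate vectors of $\mathbb R^p$ gives $\hat\alpha$. An estimator is set to zero if one of its ingredients is undefined, which has probability tending to zero.

**Log-hazard.** For each $t$, choose weights $H_i(t)$ on the subjects of $\mathcal D_6$ with $r_{\tilde\theta i}\ge t$ to minimize
$$n\max_iH_i^2+\Big\|\sum_iH_iU_i\Big\|^2\quad\text{subject to}\quad\sum_iH_i=1.\tag{5}$$
Take the solution of least Euclidean norm, and give weight zero to all other subjects. For a kernel $\mathcal K$ and $\mathcal K_h=h^{-1}\mathcal K(\cdot/h)$, put
$$\check\lambda(t)=\sum_i\Delta_iH_i(r_{\tilde\theta i})\mathcal K_h(t-r_{\tilde\theta i}),\qquad\check g=\log(\check\lambda\vee n^{-1}).$$

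## 3 Theoretical Results

Let $f,F,S,\lambda,\Lambda$ be the density, distribution function, survival function, hazard and cumulative hazard of $\varepsilon$. Let $g=\log\lambda$, with $\dot g=0$ where $f=0$. Write $r=r_{\theta_0}=\varepsilon\wedge c$, where $c=C-\langle\theta_0,U\rangle$. Let $G_u$ be the law of $C$ given $U=u$. We use four conditions.

**(C1)** $\theta_0\in\mathbb H$, $EU=0$, and $\|U\|$ is bounded. We normalize the bound to one.

**(C2)** $f$ is absolutely continuous and $I_f=\int\dot f^2/f<\infty$.

**(C3)** There are $\tau$ and $\delta>0$ such that $F(\tau)>0$ and $P(r>\tau\mid U)\ge\delta$ almost surely.

**(C4)** There is $K<\infty$ such that $\int_{\mathbb R}|f(t-x)-f(t-x')|\,dG_u(t)\le K|x-x'|$ for all $u,x,x'$.

Conditions (C1) and (C3) are the covariate and follow-up conditions (A2) and (A3) of Liu et al. (2024). Conditions (C2) and (C4) replace their smoothness conditions (A4) and (A7). We impose them on the whole line because we attain the bound for untruncated residuals. Their compactness, knot and conditional variance conditions (A1), (A5) and (A6) are not needed.

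Condition (C4) holds for every censoring law if $f$ is Lipschitz. It follows from (C2) alone if the $G_u$ have uniformly bounded densities, because $\int|\dot f|\le I_f^{1/2}$.

Let $\Gamma=E(U\otimes U)$, $\|u\|_\Gamma^2=E\langle u,U\rangle^2$ and $\|\beta\|_C=\|(0,\beta)\|_\Gamma$. Define
$$R(t)=1\{r\ge t\},\qquad y(t)=ER(t),\qquad\bar U(t)=E(U\mid r\ge t),$$
$$M(t)=\Delta1\{r\le t\}-\int_{-\infty}^tR\,d\Lambda,\qquad Q_t=E\big[R(t)\{U-\bar U(t)\}^{\otimes2}\big],$$
$$\ell^\star=-\int\dot g\,(U-\bar U)\,dM,\qquad J=E(\ell^\star\otimes\ell^\star)=\int\dot g^2(t)\,Q_t\,d\Lambda(t).$$

**Proposition 1.** *Assume (C1)–(C3).*

*(i) There are constants $0<k\le K<\infty$ with $k\Gamma\le J\le K\Gamma$.*

*(ii) The variance bound for $\langle e,\theta_0\rangle$ is $\sigma_e^2=\sup_u\{2\langle e,u\rangle-\langle u,Ju\rangle\}$. If it is infinite, no regular root-$n$ estimator exists. If it is finite, then $e=J^{1/2}e_\star$ with $e_\star\perp\ker J$ and $\|e_\star\|=\sigma_e$. The efficient influence function $\ell_e$ is then the $L_2$ limit of $\langle b,\ell^\star\rangle$ as $J^{1/2}b\to e_\star$.*

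*(iii) The efficient information for $\alpha_0$ is given by*
$$x^\top I(\alpha_0)x=\inf_{b,\phi}E\big[\Delta\{\dot g(r)(x^\top X-\langle b,Z\rangle)-\phi(r)\}^2\big].$$
*It is nonsingular if and only if $\inf_bE(x^\top X-\langle b,Z\rangle)^2>0$ for all $x\ne0$. In that case $\sigma^2_{(x,0)}=x^\top I(\alpha_0)^{-1}x$.*

This is the bound of Liu et al. (2024, Proposition 1), with an infimum that need not be attained.

We next give rates for the two functions. For $\omega>0$, let $\mathbb H_\omega$ be the product of $\mathbb R^p$ and the Sobolev space $W_2^\omega[0,1]$. Let $\jmath:\mathbb H_\omega\to\mathbb H$ be the embedding, and put $\Gamma_\omega=\jmath^*\Gamma\jmath$.

**Theorem 1.** *Assume (C1)–(C3).*

*(i) The pilot satisfies $\|\tilde\theta-\theta_0\|_\Gamma=o_p(n^{-1/4})$.*

*(ii) Suppose that $\theta_0\in\mathbb H_\omega$ and that the eigenvalues of $\Gamma_\omega$ are $O(j^{-2\nu})$ with $\nu>1/2$. The eigenvalue condition always holds with $\nu=\omega+1/2$. Let $\tilde\theta_\omega$ minimize (2) with the norm of $\mathbb H_\omega$ and $\mu=n^{-2\nu/(2\nu+1)}$. Then $\|\tilde\theta_\omega-\theta_0\|_\Gamma=O_p(n^{-\nu/(2\nu+1)})$.*

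*If $I(\alpha_0)$ is nonsingular, the same rates hold for the slope in $\|\cdot\|_C$.*

Part (ii) extends the rate of Cai and Yuan (2012) to censored data with an unknown error law. The exponent for $\nu=\omega+1/2$ is $(2\omega+1)/(4\omega+4)$, which exceeds $\omega/(2\omega+1)$. A Hölder function of order $\omega$ lies in $W_2^{\omega'}$ for all $\omega'<\omega$, so there is a polynomial gain on the classes of Liu et al. (2024) as well.

**Theorem 2.** *Assume (C1)–(C3). Let $\mathbb I\subset(-\infty,\tau)$ be a compact interval, near which $\lambda$ is positive and Hölder of order $\kappa\ge2$. Let $\mathcal K$ be continuously differentiable and supported in $[-1,1]$, with integral one and vanishing moments of all positive integer orders below $\kappa$. If $h=n^{-1/(2\kappa+1)}$, then*
$$\|\check g-g\|_{L_2(\mathbb I)}=O_p(n^{-\kappa/(2\kappa+1)}).$$

This is the usual univariate rate (Stone, 1982), and it requires only $\beta_0\in L_2$. Our main result follows.

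**Theorem 3.** *Assume (C1)–(C4). For every $e\in\mathbb H$ with $\sigma_e<\infty$,*
$$\sqrt n\,(\hat\varphi_e-\langle e,\theta_0\rangle)=n^{-1/2}\sum_{i=1}^n\ell_e(W_i)+o_p(1),\qquad\langle e,\hat b\rangle=\sigma_e^2+o_p(1).$$
*Thus $\hat\varphi_e$ is regular and efficient. In particular, if $I(\alpha_0)$ is nonsingular, then*
$$\sqrt n\,(\hat\alpha-\alpha_0)\xrightarrow{D}N\{0,I(\alpha_0)^{-1}\}.$$

By Proposition 1(ii), the condition $\sigma_e<\infty$ is necessary. Some functionals, such as the prediction at a given curve, may violate it. To treat them, define
$$\sigma_n(e)^2=\langle e,(1+n\Gamma)^{-1}e\rangle.$$
Call a sequence $\theta_n$ *local* if $\|\theta_n-\theta_0\|^2+n\|\theta_n-\theta_0\|_\Gamma^2\to0$. Along such a sequence we keep the law of $(U,C,\varepsilon)$ fixed.

**Theorem 4.** *Assume (C1)–(C4). Let $e\ne0$ be orthogonal to $\ker\Gamma$, and let $s_n>0$.*

*(i) If $\sigma_n(e)=o(s_n)$, then $\langle e,\tilde\theta\rangle+\hat\Psi(e,s_n)=\langle e,\theta_n\rangle+o_p(s_n)$ under every local sequence $\theta_n$.*

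*(ii) If $s_n=o\{\sigma_n(e)\}$, no estimator has this property.*

## 4 Concluding Remarks

The information bound in the FAFT model is attainable with no smoothness of the slope. The reason is that $\Gamma$ has finite trace. This alone gives a pilot with error $o_p(n^{-1/4})$, and feedback then removes the first-order bias.

Our results concern new estimators and make no claim about the sieve maximum likelihood estimator. They are asymptotic statements at each fixed law and its local alternatives, and we have not studied finite-sample performance. We do not know whether (C4) can be dropped when both the error density and the censoring law are rough.

## Appendix A Proofs of Theorems

### A.1 Lemmas

The constants $k,K>0$, and those implicit in $\lesssim$, do not depend on $n$ and may change from line to line. We write $O_p^*(x)$ for $O_p(L^jx)$ with some fixed $j$. "With high probability" means with probability tending to one. Expectations over a new observation or pair hold all previously fitted quantities fixed.

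Since $U\perp\ker\Gamma$ almost surely, we may assume $\theta_0\perp\ker\Gamma$. This changes none of the quantities being estimated. Put $v=\theta_0-\tilde\theta$. For a pair and a parameter $\theta$, put
$$d_j=\langle\theta_0-\theta,U_j\rangle,\qquad\bar d=|d_1|+|d_2|,$$
so that $r_{\theta j}=r_j+d_j$.

By (C2), $f$ is bounded and $\dot f\in L_1\cap L_2$. Hence $f$ is Hölder of order $1/2$. We also have $\lambda(t)=-E\{(\dot f/f)(\varepsilon)\mid\varepsilon>t\}$, so Hardy's inequality gives $\lambda\in L_2(F)$. Therefore $\dot g=\dot f/f+\lambda\in L_2(F)$.

Define $\|\phi\|_*=\sup\int_{\mathbb R}|\phi|\,d\mathsf m$. The supremum is over all translates $\mathsf m$ of the laws $G_u$, and over all measures whose mass and Lebesgue density are at most one. Then $\|1\|_*\le1$, and (C2) and (C4) give
$$\|f(\cdot-x)-f\|_*\lesssim|x|.\tag{6}$$
Finally, put
$$\mathcal T_B=\{t:\hat y(t)\ge1/B\},\qquad\iota_B=\|(\hat\lambda-\lambda)1_{\mathcal T_B}\|_*,\qquad[w]=\|\dot w\|_\infty+\|\dot w\|_1.$$

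Lemma 1 assumes (C1)–(C3), and the other lemmas assume (C1)–(C4). The proof of Theorem 1 uses only Lemma 1, and the later lemmas use its conclusions (8) and (9).

**Lemma 1.** *With $x=d_1-d_2$, we have $xE\{\xi(\theta)\mid U_1,U_2\}\ge k\min(x^2,|x|)$.*

**Lemma 2.** *Let $B\ge1$ be a constant, or let $B=2L$. With high probability, $S\ge1/(3B)$ and $\hat\lambda\lesssim B$ on $\mathcal T_B$. Moreover, $\iota_B=O_p(B^2n^{-1/4})$ and $\|\hat y^L-y^L\|_\infty=O_p^*(n^{-1/4})$.*

Define
$$\gamma(z)=2\int_{-\infty}^zf^2+f(z)S(z),\qquad\gamma_w=-\int\dot w(s)E\{\gamma(c_1\wedge c_2\wedge s)\mid U_1,U_2\}\,ds.$$

**Lemma 3.** *On the event in Lemma 2, let $w$ be Lipschitz and vanish outside $\mathcal T_B$, with $[w]<\infty$. For every $\theta$ and a new pair,*

*(i)* $\big|E\{\xi_w(\theta)-(d_1-d_2)\eta_w(\theta)\mid U_1,U_2\}\big|\lesssim[w](B\bar d^2+\iota_B\bar d)$;

*(ii)* $\big|E\{\eta_w(\theta)\mid U_1,U_2\}-\gamma_w\big|\lesssim[w](B\bar d+\bar d^{1/2}+\iota_B)$.

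**Lemma 4.** *(i) The weight $\hat w$ vanishes outside $\mathcal T_{2L}$, and*
$$[\hat w]=O_p^*(1),\qquad\int_{\{y>0\}}(\hat wy-\dot g)^2f=o_p(1).$$
*(ii) With high probability, $w_0$ vanishes outside $\mathcal T_B$ for a constant $B$, and $[w_0]\le K$, $0\le\eta_{w_0}\le K$ and $\gamma_{w_0}\ge k$.*

**Lemma 5.** *Let $m$ depend only on $\mathcal D_1,\dots,\mathcal D_4$, and suppose $\sigma_n(m)=o_p(s_n)$. Then $\hat\Psi(m,s_n)=\langle m,v\rangle+o_p(s_n)$.*

### A.2 Proof of Proposition 1

We have $\langle u,Q_tu\rangle=\min_xE\{R(t)(\langle u,U\rangle-x)^2\}$. Since $EU=0$, condition (C3) gives
$$\delta S(t)1\{t\le\tau\}\,\Gamma\le Q_t\le S(t)\Gamma.\tag{7}$$
Also $\int_{-\infty}^\tau\dot g^2f>0$. Otherwise $\lambda$ would be constant on $(-\infty,\tau)$, hence zero there, contradicting $F(\tau)>0$. Integrating (7) proves (i).

We use the standard score calculus for right-censored regression (Ritov and Wellner, 1988; Bickel et al., 1993). The score for $\theta$ in direction $u$ is $-\int\dot g\langle u,U\rangle dM$. The scores for $f$ span the closure of $\{\int\phi\,dM:\phi\in L_2(F)\}$. Scores for the law of $(U,C)$ are orthogonal to both kinds. By the isometry
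$$E\Big\{\int\phi(t,U)\,dM(t)\Big\}^2=E\{\Delta\phi^2(r,U)\},$$
projecting out the nuisance scores leaves $\langle u,\ell^\star\rangle$.

The spectral theorem gives the stated description of $\sigma_e<\infty$. In that case $\ell_e$ lies in the closed tangent space, is orthogonal to the nuisance scores, and satisfies $E(\ell_e\langle u,\ell^\star\rangle)=\langle e,u\rangle$. It is therefore the efficient influence function. If $\sigma_e=\infty$, the convolution theorem would give the limit law of a regular estimator normal factors of arbitrarily large variance, which is impossible. This proves (ii).

The isometry also shows that $x^\top I(\alpha_0)x=\inf_b\langle(x,b),J(x,b)\rangle$. Part (iii) follows from (i) and from maximizing first over the slope component in the definition of $\sigma_e^2$. ∎

### A.3 Proof of Theorem 1

Let $\mathcal N(\mu)=\operatorname{tr}\{\Gamma(\Gamma+\mu)^{-1}\}$. We first treat a general penalty $\mu\to0$. For $\rho>0$ and $\bar\rho=\rho\vee1$, consider
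$$\mathcal E=\{u:\|u\|_\Gamma^2/\bar\rho+\mu\|u\|^2\le\rho^2\mu\}.$$
On $\mathcal E$ we have $|\langle u,D\rangle|\le2\bar\rho$ and $\|(\Gamma+\mu)^{1/2}u\|\le\rho(\bar\rho\mu)^{1/2}$.

The pair loss at $\theta_0-u$ is a 1-Lipschitz function of $\langle u,D\rangle$ with derivative $\xi$. By Lemma 1, its expectation exceeds that at $\theta_0$ by at least $k\|u\|_\Gamma^2/\bar\rho$. By symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12), the centred empirical loss difference has expected supremum over $\mathcal E$ at most
$$K\rho\{\bar\rho\mu\,\mathcal N(\mu)/n\}^{1/2}.$$
The penalty difference is $\mu\|u\|^2-2\mu\langle\theta_0,u\rangle$. Here $|\langle\theta_0,u\rangle|\le\rho\bar\rho^{1/2}z_\mu$, where $z_\mu=\|\mu^{1/2}(\Gamma+\mu)^{-1/2}\theta_0\|\to0$ because $\theta_0\perp\ker\Gamma$.

On the boundary of $\mathcal E$, criterion (2) therefore exceeds its value at $\theta_0$ by at least
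$$\mu\Big[k\rho^2-\rho\bar\rho^{1/2}\Big\{2z_\mu+O_p\Big(\sqrt{\mathcal N(\mu)/(n\mu)}\Big)\Big\}\Big].$$
When this is positive, convexity gives $v\in\mathcal E$. If $\mathcal N(\mu)=O(n\mu)$, taking $\rho$ large gives $\|v\|_\Gamma^2+\mu\|v\|^2=O_p(\mu)$. If $\mathcal N(\mu)=o(n\mu)$, every fixed $\rho$ works and the bound is $o_p(\mu)$.

(i) Let $t_n=E\|U-\Pi U\|^2$, which tends to zero. Since $\operatorname{var}(\hat t)\lesssim t_n/n$, we have $t_n\le q_n^4$ with high probability. Also $q_n=o_p(1)$ and $q_n\ge n^{-1/8}$. Splitting the trace along $\Pi$ gives $\mathcal N(x)\le n^{1/4}+t_n/x$ for all $x>0$. Hence
$$\frac{\mathcal N(\mu)}{n\mu}\le n^{-1/8}+q_n^2,\qquad\frac{\mathcal N(1/n)}n\le2q_n^4\tag{8}$$
with high probability. Conditioning on $\mathcal D_1$, we obtain
$$\|v\|=o_p(1),\qquad\|v\|_\Gamma^2=o_p(q_nn^{-1/2}).\tag{9}$$
Note also that $L\to\infty$ in probability, that $L\lesssim\log n$, and that $L^jq_n^{1/2}=o_p(1)$ for every $j$.

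(ii) Apply the general argument in $\mathbb H_\omega$ with covariate $\jmath^*U$. The eigenvalue condition gives $\mathcal N(\mu)\lesssim\mu^{-1/(2\nu)}=n\mu$, which yields the rate. The singular values of $\jmath$ are $O(j^{-\omega})$, and the eigenvalues of the trace-class operator $\Gamma$ are $O(j^{-1})$. The product inequality for singular values then bounds the eigenvalues of $\Gamma_\omega$ by $O(j^{-2\omega-1})$.

Finally, if $I(\alpha_0)$ is nonsingular, Proposition 1 gives $|\alpha|+\|\beta\|_C\lesssim\|(\alpha,\beta)\|_\Gamma$. ∎

### A.4 Proof of Theorem 2

Choose $\rho>0$ so that the $2\rho$-neighbourhood of $\mathbb I$ lies below $\tau$ and within the region where $\lambda$ is smooth. Let $\mathbb I'$ be the $\rho$-neighbourhood. Condition on $\tilde\theta$ and assume $\|v\|\le\rho$, which holds with high probability. Write $d_i=\langle v,U_i\rangle$ and $R_i(t)=1\{r_{\tilde\theta i}\ge t\}$.

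Let $\mathsf q(t)$ be the minimum in (5). For $t\in\mathbb I'$, put $p_i(t)=R_i(t)/E\{R_i(t)\mid U_i\}$. By (C3), $p_i\le1/\delta$, and $\inf_{\mathbb I'}\sum_ip_i\ge kn$ with high probability. Since $E(p_iU_i)=EU=0$, we have $E\|\sum_ip_iU_i\|^2\lesssim n$. Comparison with the feasible weights $p_i/\sum_jp_j$ gives
$$\int_{\mathbb I'}\mathsf q(t)\,dt=O_p(n^{-1}).\tag{10}$$

The weights $H_i$ are predictable, and subject $i$ has failure intensity $R_i(t)\lambda(t-d_i)$. For small $h$ we therefore have, on $\mathbb I$,
$$\check\lambda=\mathcal K_h*\lambda^\dagger+\mathcal K_h*d\mathcal M,\qquad\lambda^\dagger(t)=\sum_iH_i(t)\lambda(t-d_i).$$
Here $\mathcal M$ is a martingale on $\mathbb I'$ whose predictable variation has density at most $K\mathsf q$. Taylor expansion gives
$$|\lambda^\dagger(t)-\lambda(t)|\lesssim\mathsf q(t)^{1/2}\Big(\|v\|+n^{-1/2}\sum_id_i^2\Big).$$
By (9) and (10), $\|\lambda^\dagger-\lambda\|_{L_2(\mathbb I')}=o_p(n^{-1/2})$.

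Stop $\mathcal M$ when $\int\mathsf q$ reaches a large multiple of $1/n$. The martingale isometry and Doob's inequality then give
$$\|\mathcal K_h*d\mathcal M\|_{L_2(\mathbb I)}=O_p\{(nh)^{-1/2}\},\qquad\sup|\mathcal M|=O_p(n^{-1/2}).$$
The kernel bias is $O(h^\kappa)$, so $\check\lambda$ has the asserted $L_2$ rate. Integration by parts also gives $\sup_{\mathbb I}|\check\lambda-\lambda|=O_p(h^\kappa+n^{-1/2}h^{-1})=o_p(1)$. Since $\lambda$ is bounded away from zero on $\mathbb I$, the rate passes to the logarithm. ∎

### A.5 Proof of Theorem 3

*Step 1: the operator $\hat A$.* Put $\psi=\hat wy$ and $\Omega=(\Gamma+1/n)^{-1/2}$. Define
$$\bar A=\tfrac12E\{\eta_{\hat w}(\tilde\theta)D\otimes D\},\qquad A=\tfrac12E(\gamma_{\hat w}D\otimes D).$$
By Lemmas 2 and 4, $\eta_{\hat w}$ is uniformly $O_p^*(1)$. Computing second moments over $\mathcal D_4$ and using (8), we obtain
$$\|\Omega(\hat A-\bar A)\|_{\rm HS}=O_p^*\big[\{\mathcal N(1/n)/n\}^{1/2}\big]=O_p^*(q_n^2),\qquad\|(\hat A-\bar A)v\|=O_p^*(n^{-1/2}\|v\|_\Gamma).\tag{11}$$
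By Lemma 3(ii) and (9), $E(\eta_{\hat w}\mid U_1,U_2)-\gamma_{\hat w}$ has $L_2$ norm $O_p^*(n^{-1/8})$. Since $E\langle\Omega u,D\rangle^2\le2\|u\|^2$ and $\|D\|\le2$, the Cauchy–Schwarz inequality gives the same bound for $\|\Omega(\bar A-A)\|$. As $q_n\ge n^{-1/8}$,
$$\|\hat A-A\|\lesssim\|\Omega(\hat A-A)\|=O_p^*(q_n).\tag{12}$$

We have $\dot\gamma=\dot\lambda S^2$, so integration by parts gives
$$\gamma_{\hat w}=\int\hat w(t)\dot\lambda(t)P(r_1\ge t\mid U_1)P(r_2\ge t\mid U_2)\,dt.$$
Since $\frac12E\{R_1(t)R_2(t)D\otimes D\}=y(t)Q_t$, it follows that $A=\int\psi\dot g\,Q_t\,d\Lambda$. By (7) and Lemma 4, uniformly in $u$ and $u'$,
$$|\langle u,(A-J)u'\rangle|\le o_p(1)\|u\|_\Gamma\|u'\|_\Gamma.\tag{13}$$

*Step 2: the direction and the correction.* Let $b_L=(J+1/L)^{-1}e$ and $|u|_L^2=\langle u,(J+1/L)u\rangle$. The spectral theorem gives $|b_L|_L\le\sigma_e$ and $J^{1/2}b_L\to e_\star$ in probability. By (12), (13) and Proposition 1(i),
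$$|\langle u,(\hat A-J)u'\rangle|\le o_p(1)|u|_L|u'|_L.$$
Hence $\hat A+1/L$ is invertible with high probability, and $|\hat b-b_L|_L=o_p(1)$. Consequently
$$\|J^{1/2}\hat b-e_\star\|=o_p(1),\qquad\|\hat b\|_\Gamma=O_p(1),\qquad\|\hat b\|=O_p(L^{1/2}).\tag{14}$$
In particular, $\langle e,\hat b\rangle=\langle e_\star,J^{1/2}\hat b\rangle\to\sigma_e^2$ in probability.

Write
$$m=e-\hat A\hat b=J^{1/2}(e_\star-J^{1/2}\hat b)+(J-A)\hat b+(A-\hat A)\hat b.$$
The operators $\Omega J^{1/2}$ and $\Gamma^{1/2}\Omega$ are bounded uniformly in $n$. Thus (12)–(14) give $\|\Omega m\|=o_p(1)$, that is, $\sigma_n(m)=o_p(n^{-1/2})$. Lemma 5 yields
$$\hat\Psi(m,n^{-1/2})=\langle e,v\rangle-\langle\hat b,\hat Av\rangle+o_p(n^{-1/2}).\tag{15}$$

*Step 3: the U-statistic.* Let $\mathsf h_\theta=\frac12\langle\hat b,D\rangle\xi_{\hat w}(\theta)$. This kernel is symmetric and uniformly $O_p^*(1)$. By Lemma 3(i), (9) and (11),
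$$E\mathsf h_{\tilde\theta}=\langle\hat b,\bar Av\rangle+O_p^*(\|v\|_\Gamma^2+n^{-1/4}\|v\|_\Gamma)=\langle\hat b,\hat Av\rangle+o_p(n^{-1/2}).$$
The same lemma gives $E\mathsf h_{\theta_0}=0$.

The weight $\hat w$ is Lipschitz. Since $f$ is bounded, an indicator in $\xi_{\hat w}$ that is multiplied by a nonzero $\Delta_j$ changes between $\theta_0$ and $\tilde\theta$ with probability $O(E|d_1-d_2|)$. Therefore
$$E(\mathsf h_{\tilde\theta}-\mathsf h_{\theta_0})^2=O_p^*(\|v\|_\Gamma)=o_p(1).$$
The U-statistic with kernel $\mathsf h_{\tilde\theta}-\mathsf h_{\theta_0}$ thus differs from its mean by $o_p(n^{-1/2})$.

The U-statistic with kernel $\mathsf h_{\theta_0}$ differs from its Hájek projection by $O_p^*(n^{-1})$. Integrating over $W_2$ gives
$$2E(\mathsf h_{\theta_0}\mid W_1)=-\int\psi\,\langle\hat b,U_1-\bar U\rangle\,dM_1.$$
By (7), its squared $L_2$ distance from $\langle\hat b,\ell^\star\rangle$ is at most
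$$\|\hat b\|_\Gamma^2\int_{\{y>0\}}(\psi-\dot g)^2f=o_p(1).$$
By (14), $\langle\hat b,\ell^\star\rangle$ converges to $\ell_e$ in $L_2$, in probability. All these functions have mean zero, and $\mathcal D_6$ is independent of the fitted quantities. Hence
$$\mathcal U=\langle\hat b,\hat Av\rangle+|\mathcal D_6|^{-1}\sum_{i\in\mathcal D_6}\ell_e(W_i)+o_p(n^{-1/2}).\tag{16}$$

*Step 4: conclusion.* Substitute (15) and (16) into (4), and average over the two halves. This gives the expansion. Asymptotic linearity with the efficient influence function implies regularity and efficiency (van der Vaart, 1998, Lemma 25.23). Since $e\mapsto\ell_e$ is linear, the statement for $\hat\alpha$ follows from Proposition 1(iii) and the multivariate central limit theorem. ∎

### A.6 Proof of Theorem 4

By (C2), $\int\{\sqrt{f(t-x)}-\sqrt{f(t)}\}^2dt\le I_fx^2/4$. The observations are functions of $(T,C,U)$. The squared Hellinger distance between the sample laws at $\theta_n$ and $\theta_0$ is therefore at most $nI_f\|\theta_n-\theta_0\|_\Gamma^2/4$. For a local sequence, the total variation distance tends to zero.

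Part (i) holds at $\theta_0$ by Lemma 5. It transfers to $\theta_n$ because $|\langle e,\theta_n-\theta_0\rangle|=o\{\sigma_n(e)\}$ by the Cauchy–Schwarz inequality.

For (ii), take $\theta_n=\theta_0+s_n\sigma_n(e)^{-2}(1+n\Gamma)^{-1}e$. This sequence is local, and $\langle e,\theta_n-\theta_0\rangle=s_n$. An estimator with error $o_p(s_n)$ under both $\theta_n$ and $\theta_0$ would give a consistent test between them, which is impossible. ∎

## Appendix B Proofs of Auxiliary Lemmas

### B.1 Proof of Lemma 1

The statistic $\xi$ is nondecreasing in $x$. At $x=0$, both of its terms have conditional mean $\int_{-\infty}^{c_1\wedge c_2}fS$ given $(U_j,C_j)_{j=1,2}$, so they cancel. When $x$ moves from zero to a positive value, $\xi$ increases by two on the event
$$\{c_1,c_2>\tau,\quad\varepsilon_1,\varepsilon_2\le\tau,\quad0<\varepsilon_2-\varepsilon_1<x\}.$$
Put $f_\tau=f1_{(-\infty,\tau]}$. Given $U_1,U_2$, this event has probability at least $\delta^2\int_0^x\int f_\tau(t)f_\tau(t+u)\,dt\,du$. The inner integral is continuous in $u$ and positive at zero, so the probability is at least $k\min(x,1)$. The case $x<0$ is symmetric. ∎

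### B.2 Proof of Lemma 2

Given $\tilde\theta$, put $d=\langle v,U\rangle$. The pilot residual has at-risk function and uncensored subdensity
$$\tilde y(t)=E[S(t-d)1\{c+d\ge t\}],\qquad\tilde f(t)=E[f(t-d)1\{c+d\ge t\}].$$
By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical at-risk and uncensored subdistribution functions have uniform error $O_p(n^{-1/2})$. Thus, with high probability, on the half-line $\mathcal T_B$,
$$\tilde y\ge\frac1{2B},\qquad S\ge\tilde y-\|f\|_\infty\|v\|_\Gamma\ge\frac1{3B}.$$

Let $\tilde\lambda=\tilde f/\tilde y$, which is at most $KB$ on $\mathcal T_B$. Integration by parts in the Nelson–Aalen integral gives $\hat\Lambda(t)=\int_{-\infty}^t\tilde\lambda+O_p(B^2n^{-1/2})$ uniformly on $\mathcal T_B$. Therefore, uniformly there,
$$\hat\lambda(t)=n^{1/4}\int_0^{n^{-1/4}}\tilde\lambda(t-u)\,du+O_p(B^2n^{-1/4}).$$
In particular $\hat\lambda\lesssim B$. For $t\in\mathcal T_B$ and $u\ge0$, the identity $f(t)=\lambda(t)S(t)$ gives
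$$|\tilde\lambda(t-u)-\lambda(t)|\lesssim B\,E\{|f(t-u-d)-f(t)|+B|u+d|\}.$$
By (6), the right side has $\|\cdot\|_*$ norm at most $KB^2(u+\|v\|_\Gamma)$. With (9), this bounds $\iota_B$. The last claim follows from the uniform bound on $\hat y-\tilde y$ and from $\int|\tilde y-y|\le E|d|$. ∎

### B.3 Proof of Lemma 3

Let $\xi^s$ be the statistic with weight $1_{(-\infty,s]}$. Then $\xi_w=-\int\dot w(s)\xi^s\,ds$, and only $s\in\mathcal T_B$ contributes. Condition on $(U_j,C_j)_{j=1,2}$, and put $z=(c_1+d_1)\wedge(c_2+d_2)\wedge s$. Then
$$E\xi^s=\int_{-\infty}^z\{f(t-d_2)S(t-d_1)-f(t-d_1)S(t-d_2)\}\,dt=\Phi(d_1),$$
where
$$\Phi(x)=2\int_{-\infty}^zf(t-d_2)S(t-x)\,dt+S(z-x)S(z-d_2)-1.$$
We have $\Phi(d_2)=0$ and
$$\dot\Phi(x)=2\int_{-\infty}^zf(t-d_2)f(t-x)\,dt+f(z-x)S(z-d_2).$$
For $x$ between $d_1$ and $d_2$, it follows that
$$|\dot\Phi(x)-\gamma(z)|\le K\bar d+|f(z-x)-f(z)|.$$
Bound the last term by its sum over the three possible values of $z$. Then integrate over $C_1$, $C_2$ and $|\dot w(s)|ds$, using (6). Writing $\bar\gamma=-\int\dot w(s)E\{\gamma(z)\mid U_1,U_2\}ds$, we obtain
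$$|E(\xi_w\mid U_1,U_2)-(d_1-d_2)\bar\gamma|\lesssim[w]\bar d^2.\tag{17}$$

Under the same conditioning, $\lambda(r_{\theta1}\wedge r_{\theta2}\wedge s)$ has mean
$$\int_{-\infty}^z\lambda(t)\{f(t-d_1)S(t-d_2)+f(t-d_2)S(t-d_1)\}\,dt+\lambda(z)S(z-d_1)S(z-d_2).$$
Setting $d_1=d_2=0$ with $z$ held fixed gives $\gamma(z)$. Since $\lambda\lesssim B$ on $\mathcal T_B$ and $\dot f\in L_1$, the mean differs from $\gamma(z)$ by $O(B\bar d)$.

The point $r_{\theta1}\wedge r_{\theta2}\wedge s$ lies in $\mathcal T_B$ and equals one of $\varepsilon_j+d_j$, $c_j+d_j$ or $s$. By the definition of $\|\cdot\|_*$, replacing $\lambda$ by $\hat\lambda$ costs $O([w]\iota_B)$ after integration over $C_1$, $C_2$ and $s$. Thus
$$|E(\eta_w\mid U_1,U_2)-\bar\gamma|\lesssim[w](B\bar d+\iota_B).\tag{18}$$
Equations (17) and (18) prove (i). The function $\gamma$ is Hölder of order $1/2$, so $|\bar\gamma-\gamma_w|\lesssim[w]\bar d^{1/2}$. This proves (ii). ∎

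### B.4 Proof of Lemma 4

(i) Where $\hat w(t)\ne0$, we have $|t|<L$ and
$$\hat y^L(t)\ge\hat y(t)\ge\hat y^L(t+1/L)>1/L.$$
This gives the support claim. By Lemma 2, each factor in (3) has size and Lipschitz constant polynomial in $L$ on this set. Hence $[\hat w]=O_p^*(1)$.

Let $w_L$ be (3) with $(\lambda,y)$ in place of $(\hat\lambda,\hat y)$. With high probability, at every $t$ where $\hat w$ or $w_L$ is nonzero, we have $t\in\mathcal T_{2L}$ and all denominators exceed $1/(2L)$. At $t$ and $t-1/L$ we then have $|\hat\lambda^L-\lambda^L|\le L\iota_{2L}$. Lemma 2 gives $\|\hat w-w_L\|_\infty=O_p^*(n^{-1/4})$.

As $L\to\infty$, $w_Ly\to\dot g$ at every point where $f>0$, $\lambda$ is differentiable, and $y$ is positive and continuous. It remains to find a dominating function. The function $\sqrt\lambda$ is locally absolutely continuous on $\{S>0\}$, and
$$\phi=|(\sqrt\lambda)'|\sqrt S=\tfrac12|\dot g|\sqrt f\in L_2(\mathbb R).$$
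Put $\varpi=\int_{t-2/L}^t|(\sqrt\lambda)'|$. The numbers $x=\{\lambda^L(t)\}^{1/2}$, $x'=\{\lambda^L(t-1/L)\}^{1/2}$ and $\lambda(t)^{1/2}$ differ pairwise by at most $\varpi$. Hence
$$\frac{|x^2-x'^2|}{x^2+x'^2+1/L}\,\lambda(t)^{1/2}\le2|x-x'|+\varpi\le3\varpi.$$
Since $y\le y^L$ and $S$ is nonincreasing,
$$|w_L(t)y(t)|\sqrt{f(t)}\le6L\int_{t-2/L}^t\phi.$$
The right side is at most 12 times the Hardy–Littlewood maximal function of $\phi$, which lies in $L_2$. Dominated convergence proves (i).

(ii) Let $p_1=P(\Delta=1)$, which is at least $\delta F(\tau)>0$. In the notation of B.2, $\int_{-\infty}^{\hat t_j}\tilde f\to jp_1/3$ in probability. Also $\tilde f\le\|f\|_\infty$ and $\int_{-\infty}^t\tilde f\le F(t)+K\|v\|$. With high probability, therefore, each of $\hat t_2-\hat t_1$, $\hat y(\hat t_2)$ and $F(\hat t_1)$ exceeds a positive constant.

The function $-\dot w_0$ is the uniform density on $[\hat t_1,\hat t_2]$. The claims on $w_0$ and $\eta_{w_0}$ now follow from Lemma 2, and (C3) gives
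$$\gamma_{w_0}\ge2\delta^2\int_{-\infty}^{\tau\wedge\hat t_1}f^2\ge k.\qquad∎$$

### B.5 Proof of Lemma 5

*Step 1: the gain diverges.* We may assume $m\ne0$. The ridge identity states that
$$\hat\sigma^2=\min_{z\in\mathbb R^N}\Big\{\sum_iz_i^2+\Big\|m-\sum_iz_iD_i\Big\|^2\Big\}.$$
Take $z_i=\langle u,D_i\rangle$ with $u=(1+2N\Gamma)^{-1}m$. The vector $m-\sum_iz_iD_i$ has mean $u$ and total variance at most $8N\|u\|_\Gamma^2$. Hence
$$E(\hat\sigma^2\mid m)\le\|u\|^2+10N\|u\|_\Gamma^2\lesssim\sigma_n(m)^2.$$
It follows that $a=s_n/\hat\sigma\to\infty$ in probability.

Let $\mathcal F_i$ be generated by $\mathcal D_1,\dots,\mathcal D_4$, by all the covariates $U_{j1},U_{j2}$, and by the complete triples with index below $i$. Then $m_i$, $\theta_i$ and $\zeta_i$ are $\mathcal F_i$-measurable. Put $v_i=\theta_0-\theta_i$, $d_{ij}=\langle v_i,U_{ij}\rangle$ and $\bar d_i=|d_{i1}|+|d_{i2}|$.

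By Lemmas 2, 3(ii) and 4(ii), there is a constant $\rho\in(0,1/2]$ such that, on an $\mathcal F_1$-event of high probability,
$$0\le\eta_i\le K,\qquad E(\eta_i\mid\mathcal F_i)\ge k\quad\text{whenever }\|v_i\|\le\rho.$$
We work on this event, with $a$ large, and write $E_1$ for expectation given $\mathcal F_1$. Let $i^*$ be the first $i\le N$ with $\|v_i\|>\rho$, and let $i^*=N+1$ if there is none.

*Step 2: the imbalance.* Define
$$V_i=\langle m_i,\Sigma_i^{-1}m_i\rangle,\qquad x_i=\zeta_i/a,\qquad l_i=\langle D_i,\Sigma_{i+1}^{-1}D_i\rangle\le4/a^2.$$
The Sherman–Morrison formula gives
$$V_{i+1}-V_i=x_i^2\Big\{\frac1{1+l_i}-2a\eta_i+a^2\eta_i^2l_i\Big\}.$$
For $i<i^*$, the conditional mean of the braces is at most $1-2ak+4K^2$, which is at most $-ak$ for large $a$. Also $V_1\le\hat\sigma^2=s_n^2/a^2$ and $V_{N+1}=\|m_{N+1}\|^2/a^2$. Summing up to $i^*$ yields
$$E_1\sum_{i<i^*}\zeta_i^2\lesssim s_n^2/a,\qquad E_1\big[\|m_{N+1}\|^21\{i^*=N+1\}\big]\le s_n^2.\tag{19}$$

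*Step 3: the weighted quadratic error.* The update of $\theta_i$ gives
$$\|v_{i+1}\|^2\le\|v_i\|^2-\frac{2|\zeta_i|}{s_n}\sum_{j=1}^2\xi_{ij}(d_{ij}-d_{i3})+\frac{16\zeta_i^2}{s_n^2}.$$
The subject $W_{i3}$ is independent of $\mathcal F_i$, so $E(d_{i3}\mid\mathcal F_i)=0$. For $i<i^*$ we have $|d_{ij}-d_{i3}|\le1$, and Lemma 1 gives
$$E\{\xi_{ij}(d_{ij}-d_{i3})\mid\mathcal F_i\}\ge kd_{ij}^2.$$
Summing and using (19),
$$E_1\|v_{i^*}\|^2+\frac k{s_n}E_1\sum_{i<i^*}|\zeta_i|\bar d_i^2\le\|v\|^2+K/a=o_p(1).\tag{20}$$
By Markov's inequality, $i^*=N+1$ with high probability.

*Step 4: the error of the correction.* Let $\Xi_i=\xi_i-\eta_i(d_{i1}-d_{i2})$. Since $\theta_i-\tilde\theta=v-v_i$ and $\sum_i\zeta_i\eta_iD_i=m-m_{N+1}$, we have the exact identity
$$\hat\Psi(m,s_n)-\langle m,v\rangle=\sum_i\zeta_i\Xi_i-\langle m_{N+1},v\rangle.$$
The last term is $o_p(s_n)$ by (9) and (19).

For $i<i^*$ the variables $\Xi_i$ are uniformly bounded. By (19), the martingale sum $\sum_{i<i^*}\zeta_i\{\Xi_i-E(\Xi_i\mid\mathcal F_i)\}$ has conditional variance $O(s_n^2/a)$, and so is $o_p(s_n)$.

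Finally, Lemma 3(i) with constant $B$ gives $|E(\Xi_i\mid\mathcal F_i)|\lesssim\bar d_i^2+\iota_B^2$. The remaining sum is therefore bounded by a constant times
$$\sum_{i<i^*}|\zeta_i|\bar d_i^2+\iota_B^2\sqrt N\Big(\sum_{i<i^*}\zeta_i^2\Big)^{1/2}.$$
The first term is $o_p(s_n)$ by (20). The second is $o_p(s_n)$ by (19), because $\iota_B^2\sqrt N=O_p(1)$. ∎

## References

Bickel, P. J. (1982). On adaptive estimation. *Ann. Statist.* **10** 647–671.

Bickel, P. J., Klaassen, C. A. J., Ritov, Y. and Wellner, J. A. (1993). *Efficient and Adaptive Estimation for Semiparametric Models*. Johns Hopkins University Press.

Cai, T. T. and Yuan, M. (2012). Minimax and adaptive prediction for functional linear regression. *J. Amer. Statist. Assoc.* **107** 1201–1216.

Deshpande, Y., Mackey, L., Syrgkanis, V. and Taddy, M. (2018). Accurate inference for adaptive linear models. *Proc. 35th ICML*.

Ding, Y. and Nan, B. (2011). A sieve M-theorem for bundled parameters in semiparametric models, with application to the efficient estimation in a linear model for censored data. *Ann. Statist.* **39** 3032–3061.

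Fygenson, M. and Ritov, Y. (1994). Monotone estimating equations for censored data. *Ann. Statist.* **22** 732–746.

Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. *Ann. Statist.* **49** 3206–3227.

Jin, Z., Lin, D. Y., Wei, L. J. and Ying, Z. (2003). Rank-based inference for the accelerated failure time model. *Biometrika* **90** 341–353.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Liu, C., Su, W., Liu, K.-Y., Yin, G. and Zhao, X. (2024). Efficient estimation for functional accelerated failure time model. arXiv:2402.05395. Journal version: *Biometrika* (2025), doi:10.1093/biomet/asaf011.

Okuno, T., Zheng, S., Chau, B., Li, G., Zhou, J. J. and Zhou, H. (2026). Debiased machine learning for partially linear accelerated failure time models. arXiv:2608.07841.

Pham, K., Hirshberg, D. A., Huynh-Pham, P.-M., Santacatterina, M., Lim, S.-N. and Zabih, R. (2023). A stable and efficient covariate-balancing estimator for causal survival effects. arXiv:2310.02278.

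Qu, S., Wang, J.-L. and Wang, X. (2016). Optimal estimation for the functional Cox model. *Ann. Statist.* **44** 1708–1738.

Ritov, Y. and Wellner, J. A. (1988). Censoring, martingales, and the Cox model. *Contemp. Math.* **80** 191–219.

Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. *Ann. Statist.* **14** 1139–1151.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* **10** 1040–1053.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Wonham, W. M. (1967). Optimal stationary control of a linear system with state-dependent noise. *SIAM J. Control* **5** 486–500.

Zeng, D. and Lin, D. Y. (2007). Efficient estimation for the accelerated failure time model. *J. Amer. Statist. Assoc.* **102** 1387–1396.

Zhou, H., Su, W., Zhong, Q. and Yang, Y. (2024). Semiparametric inference for functional survival models. *Statistica Sinica*, preprint SS-2024-0180, doi:10.5705/ss.202024.0180.

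Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. *Proc. 20th ICML*.
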